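# An Intercept Makes Mixtures of Linear Regressions Hard to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

Discriminative latent-variable models are usually fit by local search, and a long line of work has sought efficient estimators with guarantees. For mixtures of $k$ linear regressions through the origin with Gaussian covariates, this work recently produced a polynomial-time algorithm that needs no condition on the parameters. We show that, under the Learning with Errors (LWE) assumption, no such algorithm exists once the regressions have intercepts. The result holds for standard Gaussian covariates, arbitrary predictors and total variation error $0.9$, with either a common noise level or equal mixture proportions. Under subexponential LWE, time $\exp(k^{\Omega(1)})$ is required. For polynomial features, we prove hardness even with equal proportions, a common noise level and well-conditioned coefficients. We also give an unconditional $\exp(\Omega(\sqrt k))$ statistical query lower bound.

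## 1 Introduction

Discriminative latent-variable models describe a response given its covariates, and ideally ask little of the covariates or of the hidden parameters. The simplest example is the mixture of linear regressions. Chaganty & Liang (2013) gave an efficient and consistent estimator for it under two conditions: the low-degree monomials of the covariates must be linearly independent, and the regression coefficients must be well-conditioned. Neither condition is needed statistically in order to predict well.

Our goal is to decide whether such conditions are needed computationally. Can every mixture of $k$ linear regressions in $d$ dimensions be learned in time polynomial in $d$ and $k$?

Recent work points toward a positive answer for Gaussian covariates. The dependence on $k$ has fallen from exponential (Li & Liang, 2018) to subexponential (Chen et al., 2020), to quasi-polynomial (Diakonikolas & Kane, 2020), and to polynomial at constant noise (Diakonikolas & Kane, 2025). Finally, Cao et al. (2027) reached total variation error $\epsilon$ in time $\mathrm{poly}(d,k,1/\epsilon)$ for arbitrary slopes, arbitrary proportions and any common noise level. All of these results concern regressions through the origin, whereas the model used in statistics has intercepts.

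We show that the answer is no. If intercepts are added to the model of Cao et al. and nothing else is changed, learning becomes as hard as LWE, and hence as hard as worst-case lattice problems. Intercepts allow the low-order information carried by one component to be cancelled by components at a larger scale. The information that escapes decays exponentially in the number of scales, while each scale costs only polynomially many components.

To our knowledge, these are the first superpolynomial computational lower bounds for predicting in a mixture of linear regressions whose hidden label is independent of the covariates. They also show that neither condition of Chaganty & Liang can simply be dropped.

### 1.1 Notation

Let $[n]=\{1,\dots,n\}$ and let $e_i$ be the $i$-th basis vector. We write $\phi_\sigma$ for the density of $N(0,\sigma^2)$, $\phi$ for the standard Gaussian density in any dimension, and $*$ for convolution in $y$. The letter $C$ denotes absolute constants, and $d$ is always sufficiently large. A quantity is *negligible* if it is $e^{-\Omega(d)}$.

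The *comb* of period $P$ is $\Pi_P(t)=P\sum_{n\in\mathbb Z}\delta(t-nP)$. It has average value 1.

A *kernel* $p(y\mid t)$ is a family of finite signed measures in $y$, indexed by $|t|\le d^2$ and written as densities. The distance between two kernels is the supremum over $t$ of the total variation norm of their difference. We write $\approx$ when this distance is negligible. Throughout, $\theta=t/d^2\in[-1,1]$.

## 2 Model

Given covariates $x\in\mathbb R^d$, the response is generated by
$$h\sim\mathrm{Multinomial}(w),\qquad \xi\sim N(0,1),\qquad y=\alpha_h+\langle\beta_h,x\rangle+\sigma_h\xi,$$
where $x$, $h\in[k]$ and $\xi$ are independent. Let $B=[\beta_1\mid\cdots\mid\beta_k]$. An intercept is the same as a constant covariate. The model goes back to Quandt (1972); see also De Veaux (1989).

The learning problem is as follows. From i.i.d. samples, output a *predictor*: any randomized procedure that maps $x$ to a draw from some law $\hat p(\cdot\mid x)$. Its error is $\mathbb E_x\,\mathrm{TV}(\hat p(\cdot\mid x),p(\cdot\mid x))$. A *weak learner* achieves error at most $0.9$ with probability at least $2/3$. Its running time includes one call to the predictor. Every parameter estimate defines a predictor. So does the sampler of Cao et al., which draws $x$ first and then a label.

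For Gaussian covariates, $(x,y)$ is a mixture of $k$ Gaussians. Polynomially many samples therefore suffice for all parameter values (Ashtiani et al., 2018), and any difficulty is computational.

Our hardness assumption is LWE with a uniformly random secret $s'\in\{\pm1\}^{d-1}$. The task is to distinguish samples $(A,\langle s',A\rangle+e)\in\mathbb Z_q^{d}$, with $A$ uniform, from uniform samples. We say that the problem has *precision* $\gamma$ if the errors satisfy $(|e|+d)/q\le\gamma$.

**Assumption 1 (LWE).** For every constant $c$, there are a modulus and an error distribution of precision $d^{-c}$ for which no polynomial-time algorithm has constant advantage.

**Assumption 2 (subexponential LWE).** For some $\delta\in(0,1)$, the same holds with precision $2^{-d^\delta}$ and time $2^{d^\delta}$.

Assumption 1 follows from LWE with uniform secrets (Micciancio, 2018). It therefore holds if the decisional shortest vector problem is hard to approximate within every polynomial factor (Regev, 2009; Brakerski et al., 2013).

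We use a continuous form of the samples. Add a uniform vector from $[0,1)^d$, divide by $q$, and call the result $a\in(\mathbb R/\mathbb Z)^d$. Put $s=(s',-1)$. In the *null* case, $a$ is uniform. In the *planted* case, $a_1,\dots,a_{d-1}$ are independent and uniform, and $\langle s,a\rangle$ is within $\gamma$ of an integer. As is customary, we describe reductions using real arithmetic.

## 3 The reduction

In this section, we describe how to turn one LWE sample into one sample from a mixture with $x\sim N(0,I)$. All slopes will be multiples of $s$, so each component is a line in the $(t,y)$-plane, where $t=\langle s,x\rangle$.

As a warm-up, take the parallel lines $y=u+t$, with $u$ on a fine grid. Given $y$, the value $t$ lies in an arithmetic progression, as it does for an LWE sample. However, a grid of $k$ points has ends, and the samples near the ends reveal $s$. We need a distribution over lines that leaks much less.

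The first step is to use heavy tails. If $c$ has density proportional to $1/c^2$ and $\lambda>0$, then $y=c\lambda$ has density proportional to $\lambda/y^2$, which is linear in $\lambda$. If we choose $\lambda=1\pm t/R$ with a random sign, the dependence on $t$ cancels for $|t|<R$. We now discretize $c$ so that, in each octave, $1/c$ runs through an arithmetic progression. Given $y$, the value $t$ then lies on a union of combs. Keeping $J$ octaves costs $J\cdot\mathrm{poly}(d)$ components and leaks only $O(2^{-J})$.

The difficulty is that the weights of these combs depend on $t$, which the reduction does not know. The second step resolves this. Choose a random coordinate $i$ and a random sign $\varepsilon$ with mean $x_i/d$. The unknown bit $b=\varepsilon s_i$ has mean $\theta$. Adding $\kappa\varepsilon e_i$ to a sample shifts $t$ by $\kappa b$, so we can move a comb according to $b$ without learning $b$.

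Accordingly, a *basic profile* is a function
$$F(t)=\mathbb E\,\Pi_P\Big(t-\kappa_0-\sum_{j=1}^m\kappa_jb_j\Big),\qquad P\le 1/d,\quad m\le d,$$
where the $b_j$ are independent signs with mean $\theta$. Let $\mathcal C$ be the cone of nonnegative sums and integrals of basic profiles.

A kernel is *admissible* if it equals $\bar p(y)\,\mathbb E[F(t)\mid y]$, where the pair $(y,F)$ can be sampled in polynomial time, $F$ is basic, and $y$ has density proportional to $\bar p$. We call $\bar p$ the *null part*. It is obtained by replacing every comb by 1. Admissibility is preserved by sums and by adding independent Gaussian noise to $y$.

---

**Algorithm 1** From LWE to a mixture of linear regressions

**Input:** $a\in(\mathbb R/\mathbb Z)^d$, an admissible kernel, and a smoothing level $\varrho$.

1. Draw $y$ and a basic profile $(P,\kappa_0,\dots,\kappa_m)$.
2. Draw $\tilde x\sim N(0,I)$. Independently for each $j\in[m]$, draw $i_j$ uniformly from $[d]$ and a sign $\varepsilon_j$ whose mean is $\tilde x_{i_j}/d$, clipped to $[-1,1]$.
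3. Let $f$ be the conditional density of $\tilde x$ given all the pairs $(i_j,\varepsilon_j)$. Let $\bar x=\sum_j\kappa_j\varepsilon_je_{i_j}-\kappa_0e_d$.
4. Draw $x$ from $Pa+\bar x+P\mathbb Z^d$ with probability proportional to $f(x)$.
5. Return $(\sqrt{1-\varrho^2}\,x+\varrho g,\ y)$, where $g\sim N(0,I)$.

---

**Related work.** Earlier hardness results for mixed regression concern other settings. Yi et al. (2014) proved NP-hardness of exact fitting with adversarial data. Diakonikolas et al. (2021) gave statistical query lower bounds when most samples are arbitrary outliers. Arpino & Venkataramanan (2023) studied computational barriers for two sparse components. Diakonikolas & Kane (2020) showed that the slopes may be statistically hard to identify, which does not obstruct prediction.

Hiding a comb along one direction is due to Diakonikolas et al. (2017) in the statistical query model, and to Bruna et al. (2021) in the lattice setting. Both treat Gaussian mixtures, where the label need not be independent of the covariates. Step 4 adapts the preimage sampling of Gupte et al. (2022). Shifting a sample by a multiple of $e_i$ is the device used by Applebaum et al. (2009) to encrypt affine functions of a secret key. Our polynomial-feature instance combines the cosine neuron of Song et al. (2021) with the monomial embedding used by Klivans & Sherstov (2009).

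The invariance of the Cauchy law under convex combinations is classical (Pitman & Williams, 1967; Pillai & Meng, 2016). It is also known that identifying random coefficients from bounded regressors requires tail restrictions (Masten, 2018; Gaillac & Gautier, 2021). We turn this failure of identifiability for continuous mixtures into computational hardness for finite ones.

## 4 Theoretical results

Our main result rules out efficient weak learning in three settings.

**Theorem 1 (Hardness of learning).** *Under Assumption 1, none of the following classes has a weak learner running in time polynomial in $k$ and the dimension.*

*(a) Mixtures with $x\sim N(0,I)$ and a known common noise level $\sigma_h=\sigma$.*

*(b) Mixtures with $x\sim N(0,I)$, equal proportions $w_h=1/k$, and known noise levels $\sigma_h$.*

*(c) Mixtures with a known covariate distribution on the unit cube, $w_h=1/k$, $\sigma_h=k^{-3}$, $\alpha_h=0$, $\|\beta_h\|_2\le3$, and $k$-th singular value of $B$ at least 1.*

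*Under Assumption 2, weak learning of (a) or (b) requires time $\exp(k^{\Omega(1)})$, even in dimension at most $k$.*

The second result is unconditional. A statistical query algorithm (Kearns, 1998) accesses the data only by asking for $\mathbb E\,\psi(x,y)$ up to a given tolerance, for functions with $|\psi|\le1$.

**Theorem 2 (Statistical query lower bound).** *Let $L$ be a large multiple of 16, let $d\ge CL$, and let $e^{-L}\le\sigma\le L^{-4}$. For a unit vector $s$, consider the mixture with $x\sim N(0,I)$ and the $k=8L^2+2$ components*
$$y=\pm\Big(\sinh z+\frac{\langle s,x\rangle}{\sqrt L}\cosh z\Big)+\sigma\xi,\qquad z\in\tfrac1{2L}\mathbb Z\cap[-L,L],$$
*with weights proportional to $1/\cosh z$. No algorithm that makes at most $e^L$ queries of tolerance $e^{-L/5}$ weakly learns this family.*

The proof of Theorem 1 has two parts. We first show that Algorithm 1 generates any admissible kernel, and then construct finite mixtures that are nearly admissible. Theorem 2 is proved in Appendix C. Before that, we explain what the intercept changes.

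### 4.1 Information in the moments

For Gaussian covariates, Stein's identity gives
$$\mathbb E[\psi(y)(xx^\top-I)]=\sum_h w_h\,\mathbb E[\psi''(y)\mid h]\,\beta_h\beta_h^\top .$$
Without intercepts, a Gaussian bump $\psi$ centered at zero makes every coefficient negative, so no component can cancel another. With intercepts, the coefficients take both signs, and in our instances they nearly cancel for every bounded $\psi$.

They cannot cancel for $\psi(y)=y^2$. Hence any such construction needs a range of scales so wide that this moment cannot be estimated. In (a) and (b) the range exceeds the learner's time budget, although its logarithm is polynomial in $d$. These parts therefore do not rule out a running time polynomial in the range itself. No such dependence is needed without intercepts (Cao et al., 2027). In (c), all scales are polynomially bounded.

In (a), the monomials of the covariates are linearly independent, but $B$ is degenerate. In (c), $B$ is well-conditioned, but the monomials are dependent. So each condition of Chaganty & Liang, taken alone, is insufficient even for weak prediction.

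### 4.2 Analysis of the reduction

We first record what the cone $\mathcal C$ contains. For $E(\theta)=\sum_{m=1}^dE_m\theta^m$, define $[E]=\sum_m2^m|E_m|$.

**Lemma 1 (Profiles).** *Let $\Pi$ and $\tilde\Pi$ be translates of $\Pi_P$, with $P\le1/d$. Let $\Pi'$ be either the constant 1, or the average of $\Pi$ and its translate by $P/2$. Then $\mathcal C$ contains*
$$\Pi,\qquad 1,\qquad (1+\theta)\Pi+(1-\theta)\tilde\Pi,\qquad [E](\Pi+\Pi')\pm E(\theta)(\Pi-\Pi').$$

From now on, $M$ is an accuracy parameter with $d^{10}\le M\le e^{c_0d}$. The constant $c_0>0$ is small enough that all negligible terms below are $O(1/M)$ and that $J=\lceil\log_2M\rceil\le d$.

**Lemma 2 (Correctness of Algorithm 1).** *Let $p_s$ be a mixture with Gaussian covariates whose slopes are multiples of $s$ and satisfy $\|\beta_h\|_2\le M^2\sigma_h$. Suppose its kernel is within $O(1/M)$ of an admissible kernel with null part $\bar p$. Take $\varrho=M^{-4}$ and $\gamma\le M^{-6}$. Then the output of Algorithm 1 is within total variation $O(1/M)$ of $p_s$ in the planted case, and of $p_0\propto\phi\otimes\bar p$ in the null case.*

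Next we show that a predictor can tell the two cases apart. Call joint laws $p$ and $p_0$ *$(N,\eta)$-separated* if both of the following hold.

- Under $p$, with probability $1-o(1)$, the response lies in one of $N$ intervals of length $\eta$ determined by $x$.
- Under $p_0$, with probability $1-o(1)$ over $x$, every interval of length $2\eta$ has conditional probability $o(1/N)$.

**Lemma 3 (Prediction implies detection).** *Suppose $p$ and $p_0$ are $(N,\eta)$-separated. Given a fresh pair $(x,y)$, call a predictor $100N$ times at $x$, and accept if some output is within $\eta$ of $y$. Under $p_0$, this test accepts with probability $o(1)$ for every predictor. Under $p$, it accepts with probability at least $0.05$ if the predictor has error at most $0.9$.*

These three lemmas are proved in Appendix A.

### 4.3 Analysis of the hard mixtures

The essential feature of the next two lemmas is that the bound on $k$ does not depend on $M$.

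**Lemma 4 (Common noise level).** *There are mixtures $p_s$ in class (a), with $k=O(d^{19})$ and $\sigma=d^{-9}$, that satisfy the hypotheses of Lemma 2 with a kernel not depending on $s$. The laws $p_s$ and $p_0$ are separated with $N=O(d^9)$.*

**Lemma 5 (Equal proportions).** *There are mixtures $p_s$ in class (b), with $k=O(d^{60})$, that satisfy the hypotheses of Lemma 2 with a kernel not depending on $s$. The laws $p_s$ and $p_0$ are separated with $N=k$.*

Lemma 4 follows the outline of Section 3. In Lemma 5, small proportions are unavailable, so we let the ratio of slope to noise decrease from one scale to the next. Class (c) has a direct reduction.

**Lemma 6 (Polynomial features).** *Fix an integer $r\ge1$, and let $k=d^{r+2}$ and $\gamma\le d^{-r(r+1)}$. There is a polynomial-time map that sends a planted sample to within total variation $2d^{-r^2+2r+6}$ of a mixture $p_s$ in class (c), of dimension at most $2k$. It sends a null sample to a law $p_0$ such that $p_s$ and $p_0$ are separated with $N=k$.*

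These three lemmas are proved in Appendix B. We have not optimized the exponents.

### 4.4 Synthesis

*Proof of Theorem 1.* Consider (a) or (b). Suppose a weak learner runs in time $\tau$ on all instances of dimension $d$ with $k\le d^{61}$. Set $M=\max\{d^{10},\tau^2\}$, and take the mixture of Lemma 4 or Lemma 5.

Apply Algorithm 1 to $\tau+1$ LWE samples of precision $M^{-6}$. Run the learner on the first $\tau$ outputs, and apply the test of Lemma 3 to the last. Stop the learner or the predictor if it exceeds its time bound.

By Lemma 2, the outputs are jointly within $O(\tau/M)=o(1)$ of i.i.d. samples from $p_s$ or from $p_0$. We therefore accept with probability at least $\frac23\cdot0.05-o(1)$ in the planted case, and with probability $o(1)$ in the null case. The total time is $\tau\cdot\mathrm{poly}(d)$.

If $\tau$ is polynomial, this contradicts Assumption 1. If $\tau\le2^{d^\delta/12}$, it contradicts Assumption 2. Since our mixtures have $d\le k\le d^{61}$, the latter bound is $\exp(k^{\Omega(1)})$.

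For (c), a polynomial-time learner takes time $d^{O(r)}$ on the mixtures of Lemma 6, where the implied constant does not depend on $r$. For a large enough constant $r$, the total simulation error $d^{O(r)-r^2}$ is $o(1)$. The same test then contradicts Assumption 1. ∎

## 5 Conclusion

We have shown that, under LWE, mixtures of linear regressions have no general polynomial-time learner, even for Gaussian covariates. An efficient estimator must restrict the parameters or the covariates, and the absence of intercepts is one such restriction. Our lower bounds do not cover Gaussian covariates with equal proportions and a common noise level together. We also do not know whether the exponent $\sqrt k$ in Theorem 2 is tight.

## References

Applebaum, B., Cash, D., Peikert, C., and Sahai, A. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. CRYPTO, 2009.

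Arpino, G. and Venkataramanan, R. Statistical-computational tradeoffs in mixed sparse linear regression. COLT, 2023.

Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A., and Plan, Y. Nearly tight sample complexity bounds for learning mixtures of Gaussians via sample compression schemes. NeurIPS, 2018.

Brakerski, Z., Langlois, A., Peikert, C., Regev, O., and Stehlé, D. Classical hardness of learning with errors. STOC, 2013.

Bruna, J., Regev, O., Song, M. J., and Tang, Y. Continuous LWE. STOC, 2021.

Cao, Y., Qi, H., and Wang, H. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967, 2027.

Chaganty, A. T. and Liang, P. Spectral experts for estimating mixtures of linear regressions. ICML, 2013.

Chen, S., Li, J., and Song, Z. Learning mixtures of linear regressions in subexponential time via Fourier moments. STOC, 2020.

De Veaux, R. D. Mixtures of linear regressions. *Computational Statistics & Data Analysis*, 1989.

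Diakonikolas, I. and Kane, D. M. Small covers for near-zero sets of polynomials and learning latent variable models. FOCS, 2020.

Diakonikolas, I. and Kane, D. M. Implicit high-order moment tensor estimation and learning latent variable models. FOCS, 2025.

Diakonikolas, I., Kane, D. M., Pensia, A., Pittas, T., and Stewart, A. Statistical query lower bounds for list-decodable linear regression. NeurIPS, 2021.

Diakonikolas, I., Kane, D. M., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

Gaillac, C. and Gautier, E. Nonparametric classes for identification in random coefficients models when regressors have limited variation. arXiv:2105.11720, 2021.

Gupte, A., Vafa, N., and Vaikuntanathan, V. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. FOCS, 2022.

Kearns, M. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.

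Klivans, A. and Sherstov, A. Cryptographic hardness for learning intersections of halfspaces. *JCSS*, 2009.

Li, Y. and Liang, Y. Learning mixtures of linear regressions with nearly optimal complexity. COLT, 2018.

Masten, M. Random coefficients on endogenous variables in simultaneous equations models. *Review of Economic Studies*, 2018.

Micciancio, D. On the hardness of learning with errors with binary secrets. *Theory of Computing*, 2018.

Pillai, N. and Meng, X.-L. An unexpected encounter with Cauchy and Lévy. *Annals of Statistics*, 2016.

Pitman, E. and Williams, E. Cauchy-distributed functions of Cauchy variates. *Annals of Mathematical Statistics*, 1967.

Quandt, R. A new approach to estimating switching regressions. *JASA*, 1972.

Regev, O. On lattices, learning with errors, random linear codes, and cryptography. *JACM*, 2009.

Song, M. J., Zadik, I., and Bruna, J. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021.

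Yi, X., Caramanis, C., and Sanghavi, S. Alternating minimization for mixed linear regression. ICML, 2014.

## Appendix A. Proofs: Reduction

### Proof of Lemma 1

Write $\Pi=\Pi_P(\cdot-\kappa)$ and $\tilde\Pi=\Pi_P(\cdot-\tilde\kappa)$. A fixed offset gives $\Pi$, and a uniform offset gives 1. The offset $\kappa\frac{1+b_1}2+\tilde\kappa\frac{1-b_1}2$ gives half of the third function.

For the last function, let $U_1,\dots,U_m$ be independent and uniform on $[0,P)$ if $\Pi'=1$, and on $\{0,P/2\}$ otherwise. Let $v\in\{\pm1\}^m$ be uniform subject to $\prod_jv_j=\varepsilon$, for a chosen sign $\varepsilon$. The offset
$$\kappa+\sum_jU_j\frac{1-v_jb_j}2$$
is affine in $b$. If $b=v$, it yields $\Pi$. Otherwise, averaging over the $U_j$ yields $\Pi'$.

We have $\Pr[b=v]=2^{-m}\,\mathbb E\prod_j(1+v_j\theta)=2^{-m}(1+\varepsilon\theta^m)$. Hence
$$2^m\Pi'+(1+\varepsilon\theta^m)(\Pi-\Pi')\in\mathcal C.$$
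Take $\varepsilon=\pm\operatorname{sign}E_m$, multiply by $|E_m|$, and sum over $m$. This gives the desired function, except that the constant coefficients of $\Pi$ and $\Pi'$ are at most $[E]$ rather than equal to it. Adding nonnegative multiples of $\Pi$ and $\Pi'$ completes the proof. ∎

### Proof of Lemma 2

**Step 1: Normalization.** The density $f$ is a product of factors
$$f_i(z)\propto\phi(z)\prod_{j:\,i_j=i}\big(1+\varepsilon_j\operatorname{clip}(z/d)\big),$$
so step 4 of the algorithm can be performed one coordinate at a time. Since $m\le d$, the product is at most $e^{|z|}$ everywhere and at least $1/4$ on $[-1,1]$. Hence
$$f_i(z)+|f_i'(z)|\le C(1+|z|)e^{|z|}\phi(z).\tag{1}$$
Without clipping, $f_i$ is entire and bounded by $Ce^{|z|}|\phi(z)|$, and clipping has a negligible effect. Lemma 7(i) with $H=1$ and $P\le1/d$ shows that $P\sum_nf_i(z+nP)=1\pm e^{-\Omega(d)}$ for every $z$.

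Up to negligible error, step 4 therefore gives each point of the coset probability $P^df(x)$. By (1), the event $\|x\|_\infty>d$ has negligible probability.

**Step 2: Exact inputs.** If $a$ is uniform, integrating over $a$ shows that $x$ has density $f$. Averaging over the pairs $(i_j,\varepsilon_j)$ gives $\phi$, independently of $y$. Step 5 of the algorithm preserves this law, which settles the null case.

Now suppose $a$ is uniform subject to $\langle s,a\rangle\in\mathbb Z$, so that its law is $\Pi_1(\langle s,a\rangle)\,da$. The same integration gives the law $f(x)\,\Pi_P(\langle s,x-\bar x\rangle)\,dx$. Since $s_d=-1$, we have $\langle s,\bar x\rangle=\kappa_0+\sum_j\kappa_j\varepsilon_js_{i_j}$. By Bayes' rule, averaging over the pairs gives
$$\phi(x)\;\mathbb E\Big[\Pi_P\Big(t-\kappa_0-\sum_j\kappa_j\varepsilon_js_{i_j}\Big)\ \Big|\ \tilde x=x\Big].$$
For $\|x\|_\infty\le d$, the signs $\varepsilon_js_{i_j}$ are conditionally independent with mean $t/d^2$. So this law is $\phi(x)F(t)$. Averaging over $(y,F)$ shows that $(x,y)$ is within $O(1/M)$ of $p_s$.

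Step 5 replaces $x$ by a standard Gaussian $x'$ with $\operatorname{Cov}(x-x')\preceq2\varrho^2I$. This changes $p_s$ by at most $\max_h\mathbb E|\langle\beta_h,x-x'\rangle|/\sigma_h\le2\varrho M^2$.

**Step 3: Noisy inputs.** A planted input becomes an exact one if we move its last coordinate by at most $\gamma$. Run the algorithm on both inputs, with the same choices in steps 1–3. By (1), we can couple the integer vectors chosen in step 4 so that they agree except with probability $C\gamma+e^{-\Omega(d)}$. The two values of $x$ then differ by at most $\gamma$. After step 5, their laws are within total variation $\gamma/\varrho\le M^{-2}$. ∎

### Proof of Lemma 3

The claim for $p_0$ is a union bound over the $100N$ predictions.

For $p$, fix $x$ and shrink the $N$ intervals so that they are disjoint and have the same union. Let $p_i$ and $\hat p_i$ be their true and predicted probabilities. The test accepts with probability at least
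$$(1-e^{-1})\sum_{i:\,\hat p_i\ge1/(100N)}\min(p_i,\hat p_i)\ \ge\ (1-e^{-1})\Big(\sum_ip_i-\mathrm{TV}\big(\hat p(\cdot\mid x),p(\cdot\mid x)\big)-0.01\Big).$$
Averaging over $x$ gives at least $(1-e^{-1})(0.09-o(1))\ge0.05$. ∎

## Appendix B. Proofs: Hard mixtures

To prove admissibility, we write the kernel at each $y$ as an explicit nonnegative combination of the functions in Lemma 1. The coefficients can be computed in polynomial time, and they have explicit integrable envelopes of polynomial mass. The pair $(y,F)$ can therefore be drawn by rejection sampling.

### B.1 Proof of Lemma 4

**Construction.** Let
$$R=d^5,\qquad\lambda_\pm=1\pm t/R=1\pm\theta/d^3,\qquad K=4d^6,\qquad C_j=2^jd^3,\qquad S_j(c)=\frac{c^{2d}}{c^{2d}+C_j^{2d}}.$$
The function $S_j$ is a soft threshold. It is negligible for $|c|\le0.8C_j$, and $1-S_j$ is negligible for $|c|\ge1.25C_j$. Define the measures
$$\nu=\sum_{c\in\mathbb Z+\frac12}\frac{\delta_c}{\pi^2c^2},\qquad\rho=\frac{dc}{\pi^2c^2},\qquad\mu_j=\frac1{\pi^2KC_j}\sum_{K/4\le|n|\le2K}\delta_{KC_j/n},$$
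$$\mu_{\rm far}=\sum_{j=1}^J(S_j-S_{j+1})\mu_j,\qquad\mu=(1-S_1)\,\nu|_{\{|c|\le2C_1\}}+\mu_{\rm far}.$$
Here $\nu$ is a probability measure, and $\mu_j$ discretizes $\rho$ on $C_j/2\le|c|\le4C_j$.

To generate a response, draw $c$ proportionally to $\mu$ and draw a uniform sign. Draw $u$ from $\Delta\mathbb Z\cap[-d^2,d^2]$ proportionally to $\phi_d(u)$, and set
$$y=c\lambda_\pm+u+\sigma\xi,\qquad\sigma=d^{-9}.$$
If $|c|\le d$, we use the coarse spacing $\Delta=\Delta_0=d^{-6}/2$ with probability $1-1/d$. In all other cases we use the fine spacing $\Delta=\sigma/d$.

There are $O(KJ)\cdot O(d^{12})=O(d^{19})$ components, and $\|\beta_h\|_2/\sigma\le8Md^{7.5}\le M^2$. The mass of $\mu$ lies in $[1/2,2]$, so we may ignore its normalization.

For a measure on $c$, let $\mathsf T$ denote the kernel obtained by mapping $c$ to $c\lambda_\pm$ with a uniform sign.

**Step 1: Cancellation.** By Lemma 7(i) with $H=\sigma$, the fine grid can be replaced by a continuous Gaussian once $\sigma\xi$ is added. Thus $p\approx\phi_\sigma*(\phi_d*\mathsf T\mu+D_{\rm near})$, where
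$$D_{\rm near}=\Big(1-\frac1d\Big)\sum_{|c|\le d}\sum_\pm\frac{\nu(c)}2\,\phi_d(y-c\lambda_\pm)\big(\Pi_{\Delta_0}(y-c\lambda_\pm)-1\big).$$

The Fourier transform of $\nu$ is the triangle wave that equals $1-|\omega|/\pi$ on $[-2\pi,2\pi]$. Since $\lambda_++\lambda_-=2$, the transform of $\mathsf T\nu-\nu$ vanishes on $[-\pi,\pi]$. It is bounded and Lipschitz elsewhere. Multiplying it by $e^{-d^2\omega^2/2}$ and using $\|g\|_1\le C(\|\hat g\|_2+\|\hat g'\|_2)$, we get
$$\phi_d*\mathsf T\nu\approx\phi_d*\nu.\tag2$$

For $j\in\{0,1\}$, we have $|S_j(c)/c^2|\le C/(1+|c|^2)$ on the strip $|\operatorname{Im}c|\le d$. Indeed, $|S_j(c)|\le2|c/C_j|^{2d}$ when $|c|\le C_j/2$, and $\operatorname{Re}c^{2d}\ge0$ on the rest of the strip. Apply Lemma 7(i), with $H=d$ and $P=1$, to $c\mapsto S_j(c)c^{-2}\phi_d(y-c\lambda_\pm)$, and integrate over $y$. This gives
$$\phi_d*\mathsf T(S_j\nu)\approx\phi_d*\mathsf T(S_j\rho).\tag3$$
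Combining these facts,
$$p\approx\phi_\sigma*\big(\phi_d*\nu+\phi_d*D_{\rm far}+D_{\rm near}\big),\qquad D_{\rm far}=\mathsf T(\mu_{\rm far}-S_1\rho).\tag4$$

We will divide the term $\phi_d*\nu$ between the two deviations so that each becomes admissible. We use the following consequence of Cauchy's estimates.

(★) Suppose $G$ is holomorphic on $|\theta|\le d^2/10$, real on the real axis, and satisfies $|G|\le2G(0)$. Then on $[-1,1]$ we have $G=G(0)+E$, up to a negligible multiple of $G(0)$, where $[E]\le G(0)/d$.

**Step 2: The far components.** For each sign and $y\ne0$,
$$\frac1{KC_j}\sum_{n\neq0}\delta\Big(y-\frac{KC_j\lambda_\pm}n\Big)=\frac{\lambda_\pm}{y^2}\,\Pi_{j,\pm},\qquad\text{where }\ \Pi_{j,\pm}=\Pi_{R|y|/(KC_j)}(t\pm R).$$
Set $\Pi_{0,\pm}=1$. Let $Y$ be the union of the shells $C_j/\sqrt2\le|y|<\sqrt2\,C_j$, for $j\in[J]$. Below $Y$, the kernel $D_{\rm far}$ is negligible. Above $Y$, it has norm $O(1/C_J)=O(1/M)$.

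On shell $j$, every threshold other than $S_j$ is within a negligible amount of 0 or 1. Therefore, on this shell,
$$D_{\rm far}+\frac1{\pi^2y^2}\approx\frac1{2\pi^2y^2}\sum_\pm\lambda_\pm\Big[\big(1-S_j(y/\lambda_\pm)\big)\Pi_{j-1,\pm}+S_j(y/\lambda_\pm)\,\Pi_{j,\pm}\Big].\tag5$$
All periods here are at most $2\sqrt2R/K\le1/d$. For each sign, the two profiles are related as $\Pi$ and $\Pi'$ are in Lemma 1, in one order or the other.

Let $\Pi^{\rm big}_\pm$ be the profile with the larger coefficient at $\theta=0$. Let $\Pi^{\rm small}_\pm$ be the other one, and let $G_\pm(\theta)$ be its coefficient, including the factor $\lambda_\pm$. Then $g=G_\pm(0)\le1/2$ does not depend on the sign.

For $|\theta|\le d^2/10$, we have $|\lambda_\pm^{2d}-1|\le1/4$. The formula for $S_j$ then gives $|G_\pm|\le2g$. By (★), we may replace $G_\pm$ with $g+E_\pm$, where $[E_\pm]\le g/d$. Suppressing the sign subscripts, each summand in (5) becomes
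$$\Big\{[E](\Pi^{\rm big}+\Pi^{\rm small})+E\,(\Pi^{\rm small}-\Pi^{\rm big})\Big\}+(g-[E])\,\Pi^{\rm small}+(1-g-[E]-d^{-3})\,\Pi^{\rm big}+d^{-3}(1\pm\theta)\,\Pi^{\rm big}.$$
By Lemma 1, the first three terms lie in $\mathcal C$. So does the sum of the last term over the two signs, because $\Pi_+^{\rm big}$ and $\Pi_-^{\rm big}$ have the same period or are both constant. Hence $D_{\rm far}+\rho|_Y$ is within $O(1/M)$ of an admissible kernel.

**Step 3: The near components.** Fix $|c|\le d$ and a sign. As a function of $t$, the comb $\Pi=\Pi_{\Delta_0}(y-c\lambda_\pm)$ has period $\Delta_0R/|c|\le1/d$.

The region $|y-c|>d^2$ is negligible. Elsewhere, $G(\theta)=\phi_d(y-c\lambda_\pm)$ satisfies $|\log(G/G(0))|\le0.11$ on $|\theta|\le d^2/10$, so (★) applies. By Lemma 1,
$$\big(1-\tfrac1d\big)(G(0)+E)(\Pi-1)+G(0)=\big(1-\tfrac1d\big)\big(G(0)\,\Pi+E\,(\Pi-1)\big)+\tfrac1dG(0)\in\mathcal C.$$
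Hence $D_{\rm near}+\phi_d*\nu|_{\{|c|\le d\}}$ is admissible up to a negligible error.

**Step 4: The remainder.** Steps 2 and 3 use the part $\phi_d*(\rho|_Y+\nu|_{\{|c|\le d\}})$ of the term $\phi_d*\nu$ in (4). By (3) with $j=0$ and $\theta=0$, what is left is
$$\approx\ \phi_d*\big((1-S_0)\,\nu|_{\{|c|>d\}}+S_0\,\rho|_{Y^c}\big).$$
This is nonnegative and independent of $t$, so it is admissible. Thus $p$ is within $O(1/M)$ of an admissible kernel.

**Step 5: Separation.** The null part has density $O(1/d)$, because each of its pieces is convolved with $\phi_d$. The components with coarse spacing have total weight $1-O(1/d)$, and there are $N=O(d^9)$ of them. Take $\eta=2\sigma\sqrt d$. An interval of length $2\eta$ then has null probability $O(d^{-9.5})=o(1/N)$. ∎

### B.2 Proof of Lemma 5

Every component has weight 1, and we divide by $k$ at the end. Write $f\in\mathcal S(A,\ell)$ if $|f^{(i)}|\le A\ell^{-i}$ for $0\le i\le4d$.

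A *cutoff* is a function with values in $[0,1]$ that equals 1 on an interval and vanishes at distance $b$ from it. Convolving an indicator with $4d+1$ boxes gives a cutoff $\chi\in\mathcal S(1,b/(10d))$. By the Leibniz rule, $\chi^m\in\mathcal S(1,b/(10dm))$.

**Step 1: The base level.** Let $\ell=d^{13}$ and $W=d^{60}$. Let $\chi$ be a cutoff that equals 1 for $|u|\le(1-1/d)W$ and vanishes for $|u|\ge W$. The base components are
$$y=u\pm d^3\theta+\sqrt{V(u)}\,\xi,\qquad u\in\mathbb Z\cap[-W,W],\qquad V=\ell^2-(\ell^2-d^{-2})\chi.$$
Their total density is $\sum_\pm\Psi(z_\pm)$, where $z_\pm=y\mp d^3\theta$ and $\Psi(z)=\sum_{|u|\le W}\phi_{\sqrt{V(u)}}(z-u)$.

We split $\Psi$ into a smooth part and an oscillating part. Define
$$\Psi_1(z)=\sum_{|u|\le W}\phi_\ell(z-u),\qquad H(Z,\zeta)=\phi_{\sqrt{V(Z)}}(\zeta)-\phi_\ell(\zeta),\qquad G(Z,z)=\sum_{\zeta\in z+\mathbb Z}H(Z-\zeta,\zeta).$$
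Then $\Psi(z)=\Psi_1(z)+G(z,z)$, and $G$ has period 1 in its second argument. Let $\bar G(Z)=\int_0^1G(Z,z)\,dz$ and $\Psi_{\rm low}=\Psi_1+\bar G$.

As a function of a complex variance $V$ within $d^{-2}/4$ of $[d^{-2},\ell^2]$, the Gaussian density at $\zeta$ is holomorphic and bounded by $d\,e^{-\zeta^2/(4\ell^2)}$. Also, $|V^{(i)}|\le\ell^2(10d^2/W)^i$. Apply Cauchy's estimates and Faà di Bruno's formula, using that an $i$-element set has at most $i^i$ ordered partitions. This gives
$$|\partial_Z^iH(Z,\zeta)|\le d\,e^{-\zeta^2/(4\ell^2)}\,(160\,d^{-29})^i,\qquad1\le i\le4d.$$
Summing over $\zeta$,
$$|\partial_Z^iG|\le\ell^{-i},\qquad1\le i\le4d.\tag6$$
Since $\int H(Z,\zeta)\,d\zeta=0$, the bound on $\partial_ZH$ also gives $|\bar G|\le1$. Cauchy's estimates give $\Psi_1\in\mathcal S(C,\ell/(4d))$. Beyond distance $2W$ from the origin, the functions $\Psi_1$ and $\sup_z|G(\cdot,z)|$ have negligible integrals.

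Multiply $\Psi_{\rm low}$ by a cutoff that equals 1 on $[-2W,2W]$ and vanishes outside $[-3W,3W]$. By Lemma 8,
$$\Psi_{\rm low}\approx\sum_{u\in d^9\mathbb Z,\ |u|\le3W}b(u)\,\phi_{d^{10}}(\cdot-u),\qquad|b(u)|\le Cd^9.\tag7$$

**Step 2: The upper levels.** These levels cancel the dependence of the smooth part on $\theta$. For $j\in[J]$, set
$$\Delta_j=d^{6j+3},\qquad\sigma_j=d\,\Delta_j,\qquad v_j=2^{1-j}\sigma_j,\qquad W_j=3W d^{6(j-1)}.$$
Let $\chi_j$ be a cutoff that equals 1 on $[-W_j,W_j]$ and vanishes outside $[-2W_j,2W_j]$. Let $r=2d$, and let $n_m$ be the $m$-th power sum of the zeros of the Chebyshev polynomial $T_r$. Then $|n_m|\le r$, and $n_m=0$ for odd $m$.

At each site $u\in\Delta_j\mathbb Z\cap[-2W_j,2W_j]$, we place $r$ components $y=u+v\theta+\sigma_j\xi$. Their $r$ values of $v$ will satisfy $|v|\le v_j$ and
$$\sum_vv^m=n_m\,(v_j\chi_j(u))^m-b_{j,m}(u),\qquad m\in[r].\tag8$$
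The corrections $b_{j,m}$ vanish for odd $m$. For even $m$ they are defined as follows.

- Put $b_{1,m}=2d^{3m}b$, with $b$ from (7).
- Let $b_{j+1,m}$ be the coefficients given by Lemma 8 for the function $f_{j,m}=n_m(v_j\chi_j)^m/\Delta_j$, with spacing $\Delta_{j+1}$ and width $(\sigma_{j+1}^2-\sigma_j^2)^{1/2}$.

Each $b_{j,m}$ is supported on $|u|\le W_j$, where $\chi_j=1$. Moreover,
$$|b_{1,m}|\le Cd^{9-7m}\,v_1^m,\qquad|b_{j+1,m}|\le4d^7(2d^{-6})^m\,v_{j+1}^m.$$
For $m\ge2$, both prefactors are at most $(Cd^{-5/2})^m\le(2r^2)^{-m}$. Lemma 9 therefore provides a solution of (8) when $|u|\le W_j$. At the other sites, we take the zeros of $T_r$ multiplied by $v_j\chi_j(u)$.

The upper levels have $O(Wd^{-7})$ components in total, so $k=4W(1+O(d^{-7}))$. Every component satisfies $\|\beta_h\|_2\le d^{5/2}\sigma_h$.

**Step 3: Telescoping.** Define
$$A_{j,m}=\sum_un_m(v_j\chi_j(u))^m\,\phi_{\sigma_j}(\cdot-u),\qquad B_{j,m}=\sum_ub_{j,m}(u)\,\phi_{\sigma_j}(\cdot-u).$$
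Expand each Gaussian to order $r$ in $\theta$. Since $\|\phi_\sigma^{(m)}\|_1\le\sqrt{m!}\,\sigma^{-m}$ and $v_j\le\sigma_j$, the remainders are negligible. By (8), level $j$ contributes its density at $\theta=0$, plus
$$\sum_{m=1}^r\frac{(-\theta)^m}{m!}\,\partial_y^m(A_{j,m}-B_{j,m}).$$
Similarly, (7) gives
$$\sum_\pm\Psi_{\rm low}(z_\pm)\approx2\Psi_{\rm low}(y)+\sum_{m=1}^r\frac{(-\theta)^m}{m!}\,\partial_y^mB_{1,m}.$$

Remove a common convolution factor $\phi_{\sigma_j/\sqrt2}$ from $A_{j,m}$ and $B_{j+1,m}$. By the two parts of Lemma 8, both remaining functions are within $v_j^me^{-\Omega(d)}$ of $f_{j,m}*\phi_{\sigma_j/\sqrt2}$ in $L^1$. Placing the derivatives on the removed factor shows that $\sum_m\|\partial_y^m(A_{j,m}-B_{j+1,m})\|_1/m!$ is negligible.

The sum over all levels therefore telescopes. Only the terms $A_{J,m}$ with $m\ge2$ survive, and they contribute $O(k\,4^{-J})$. Up to an error $O(k/M)$,
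$$k\,p(y\mid t)=\sum_\pm\big[G(z_\pm,z_\pm)-\bar G(z_\pm)+\Psi_{\rm low}(y)\big]+p_{\rm up}(y),\tag9$$
where $p_{\rm up}$ is the total density of the upper levels at $\theta=0$. We have $0\le p_{\rm up}\le1$ everywhere. Level 1 alone gives $p_{\rm up}\ge d^{-8}$ on $[-2W,2W]$.

**Step 4: Admissibility.** For $|y|>2W$, the brackets in (9) are negligible. So fix $|y|\le2W$ and a sign.

For $\kappa\in[0,1)$, let $\Pi^\kappa=\Pi_1(z_\pm-\kappa)$, which is a comb of period $1/d$ in $t$. Let $E_\kappa$ be the degree-$d$ Taylor polynomial of $\theta\mapsto G(y\mp d^3\theta,\kappa)-G(y,\kappa)$. By (6), $[E_\kappa]\le3d^{-10}$ and the Taylor remainder is negligible. Up to that remainder, the bracket equals
$$\int_0^1\Big[\big(G(y,\kappa)+\Psi_1(y)\big)\Pi^\kappa+E_\kappa(\theta)\,(\Pi^\kappa-1)\Big]\,d\kappa.$$
Choose $z\equiv\kappa\pmod1$ with $|z-y|\le1$. Then
$$G(y,\kappa)+\Psi_1(y)\ge\Psi(z)-Cd^{-12}\ge-Cd^{-12}.$$
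Since $\int_0^1\Pi^\kappa\,d\kappa=1$, Lemma 1 shows that the integral lies in $\mathcal C$ after we add the constant $7d^{-10}$. The term $p_{\rm up}$ supplies this constant for both signs. Hence (9) is admissible up to a negligible error.

**Step 5: Separation.** The null part is at most $(2|\Psi_{\rm low}|+p_{\rm up})/k\le C/k$. A fraction $1-O(1/d)$ of the components have noise level $1/d$. So the laws are separated with $N=k$ and $\eta=2/\sqrt d$. ∎

### B.3 Proof of Lemma 6

Let $z=(a_1,\dots,a_{d-1})\in[0,1)^{d-1}$. Let $x$ consist of all monomials in $z$ of degree at most $r$, of which there are at most $d^r$. Draw $h'$ uniformly from $[k]$ and set
$$y=\cos\frac{2\pi(h'+a_d)}k+\sigma\xi,\qquad\sigma=k^{-3}.$$

In the planted case, $h'+a_d\equiv h+\langle s',z\rangle+e\pmod k$, where $|e|\le\gamma$ and $h$ is uniform on $[k]$ and independent of $a$. Let $\beta_h$ be the coefficient vector of the degree-$r$ Taylor polynomial of $z\mapsto\cos\big(2\pi(h+\langle s',z\rangle)/k\big)$. Then $\|\beta_h\|_1\le e^{2\pi d/k}\le2$, and
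$$\Big|\cos\frac{2\pi(h'+a_d)}k-\langle\beta_h,x\rangle\Big|\le\Big(\frac{2\pi d}k\Big)^{r+1}+\gamma\le2d^{-r(r+1)}.$$
Dividing by $\sigma$ gives the stated bound on total variation.

To make $B$ well-conditioned, append $k$ coordinates, and append $e_h$ to $\beta_h$. With probability $1-1/d$, output the sample above with the new covariates set to zero. Otherwise, output $x=(0,e_j)$ and $y=\mathbf 1\{h=j\}+\sigma\xi$, with $h$ and $j$ independent and uniform. The resulting mixture is in class (c).

In the null case, outside this event of probability $1/d$, the response is independent of $x$. It is the cosine of a uniform angle, plus noise. For $\eta=2\sigma\sqrt d$, an interval of length $2\eta$ therefore has probability $O(\sqrt\eta)=o(1/k)$. ∎

## Appendix C. Proofs: Statistical queries

We prove Theorem 2. In this appendix, $t=\langle s,x\rangle$ is standard normal. Let $p_s$ be the mixture in the theorem. Under $p_0$, the response is independent of $x$ and equals a standard Cauchy variable plus $\sigma\xi$. We use the weights $\operatorname{sech}(z)/(4\pi L)$, which sum to $1+O(e^{-L})$ by Lemma 7(i).

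**Step 1: The continuous mixture.** Let $z$ have density $\operatorname{sech}(z)/\pi$, and let $t/\sqrt L=\tanh a$. We claim that $y=\pm(\sinh z+\tanh a\cosh z)=\pm\sinh(z+a)/\cosh a$ is standard Cauchy for every $a$.

For $Y>0$, define $b$ by $\sinh b=Y\cosh a$. Then
$$\pi\Pr[|y|\le Y]=\arctan\sinh(b-a)+\arctan\sinh(b+a).$$
The tangent of the right side is $2\sinh b\cosh a/(\cosh^2a-\sinh^2b)=2Y/(1-Y^2)$. So the right side equals $2\arctan Y$, which proves the claim.

**Step 2: Discretization.** For complex $\zeta$ with $|\zeta|\le\sqrt L/4$, let
$$g(\zeta,y)=\sum_{\pm}\sum_z\frac{\sqrt L\,\operatorname{sech}^2z}{4\pi L}\;\phi\big(\sqrt L\,(\pm y\operatorname{sech}z-\tanh z)-\zeta\big).$$
This is the density of the noiseless response when $t$ is weighted by $\phi(t-\zeta)$. Note that $|\phi(t-\zeta)|\le e^{L/32}\phi(t-\operatorname{Re}\zeta)$. We make three changes to $g$ and bound each in $L^1(dy)$.

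First, we extend the sum to all of $\frac1{2L}\mathbb Z$. This costs $O(e^{-31L/32})$.

Second, we replace the sum by an integral, using Lemma 7(i) with $H=1/2$. On this strip, $|\tanh z|\le1$ and $|\arg\operatorname{sech}z|\le1/2$. The argument of $\phi$ therefore has the form $ue^{i\vartheta}-v$, where $u=\pm\sqrt L\,y|\operatorname{sech}z|$ is real, $|\vartheta|\le1/2$ and $|v|\le\frac54\sqrt L$. We have
$$\operatorname{Re}\,(ue^{i\vartheta}-v)^2\ge\tfrac12u^2-2|u||v|-|v|^2\ge\tfrac14u^2-5|v|^2.$$
Hence $\int\sqrt L\,|\operatorname{sech}z|^2\,|\phi(\cdot)|\,dy\le Ce^{4L}|\operatorname{sech}z|$, and this change costs $O(e^{(4-2\pi)L})$.

Third, by Step 1 the integral differs from the Cauchy density only through the values $|t|\ge\sqrt L$. These contribute $O(e^{L/32-9L/32})$.

In total, $g(\zeta,\cdot)$ is within $Ce^{-L/4}$ of the Cauchy density.

Now expand $p(y\mid t)=\sum_mg_m(y)H_m(t)$ in the orthonormal Hermite polynomials. Then $\phi_\sigma*g(\zeta,\cdot)=\sum_mg_m\,\zeta^m/\sqrt{m!}$. So $g_0$ is within $Ce^{-L/4}$ of the null density. By Cauchy's formula,
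$$\|g_m\|_1\le\sqrt{m!}\,(4/\sqrt L)^m\,Ce^{-L/4}\le Ce^{-L/4},\qquad1\le m\le L/16.$$

**Step 3: Counting.** We conclude with the correlation argument of Diakonikolas et al. (2017). Restricting a query $\psi$ to $|y|\le e^{2L}$ changes its expectations by $O(e^{-L})$. Work in $L^2(\phi(x)\,dx\,dy)$ on this range, and put
$$F_s=\sum_{m>L/16}g_m(y)\,H_m(\langle s,x\rangle).$$
By Step 2,
$$\mathbb E_{p_s}\psi-\mathbb E_{p_0}\psi=\langle\psi,F_s\rangle+O(Le^{-L/4}).$$
We have $\|\psi\|^2\le2e^{2L}$. Since $p(y\mid t)\le1/\sigma$, we also have $\|F_s\|^2\le2e^{4L}$. Hermite orthogonality gives $|\langle F_s,F_{\tilde s}\rangle|\le|\langle s,\tilde s\rangle|^{L/16}\|F_s\|^2$.

For $d\ge CL$, a random choice gives a family of at least $e^{10L}$ unit vectors whose pairwise inner products are at most $e^{-160}$ in absolute value. Suppose that $n$ of them satisfy $|\langle\psi,F_s\rangle|>e^{-L}$. Applying Cauchy–Schwarz to the signed average of these $F_s$ gives
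$$e^{-2L}\le4e^{6L}\,(1/n+e^{-10L}),\qquad\text{so}\qquad n\le8e^{8L}.$$

Fix the randomness of the algorithm and answer every query according to $p_0$. The algorithm then outputs a fixed predictor. Treat the acceptance probability of the test in Lemma 3, for this predictor, as one more query. For all but an $O(e^{-L})$ fraction of the family, every one of these answers is correct for $p_s$ within $e^{-L/5}$.

The laws $p_s$ and $p_0$ are $(k,2\sigma L)$-separated, because the null density is at most 1 and $k\sigma L=o(1)$. For every such $s$, the test thus accepts with probability $o(1)$ under $p_s$. By Lemma 3, the predictor has error greater than $0.9$. Averaging over the randomness shows that, for some $s$, the algorithm succeeds with probability $O(e^{-L})$. ∎

## Appendix D. Basic Lemmas

**Lemma 7 (Trapezoidal rule).** *For real $a$ and $P>0$, let $\mathrm{err}=\big|P\sum_{n\in\mathbb Z}f(a+nP)-\int f\big|$.*

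*(i) If $f$ is holomorphic and $O(|z|^{-2})$ on the strip $|\operatorname{Im}z|\le H$, then*
$$\mathrm{err}\le\frac{\sum_\pm\int|f(z\pm iH)|\,dz}{e^{2\pi H/P}-1}.$$

*(ii) If $f$ is compactly supported and has $m\ge2$ continuous derivatives, then $\mathrm{err}\le4(P/2\pi)^m\|f^{(m)}\|_1$.*

*Proof.* Both bounds are standard. Poisson summation gives $\mathrm{err}\le\sum_{n\ne0}|\hat f(2\pi n/P)|$. Bound each term by shifting the contour for (i), and by integrating by parts for (ii). ∎

**Lemma 8 (Approximation by Gaussians on a grid).** *Let $f\in\mathcal S(A,\ell)$ vanish outside $[-W,W]$, and let $d\Delta/2\le\sigma\le\ell/d$. All sums below range over $u\in\Delta\mathbb Z\cap[-W,W]$.*

*(i) We have $\big\|f*\phi_\sigma-\Delta\sum_uf(u)\phi_\sigma(\cdot-u)\big\|_1\le AWe^{-\Omega(d)}$.*

*(ii) There are coefficients with $|b(u)|\le2A\Delta$ such that $\big\|f-\sum_ub(u)\phi_\sigma(\cdot-u)\big\|_1\le AWe^{-\Omega(d)}$.*

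*Proof.* For (i), apply Lemma 7(ii) with $m=d$ to $u\mapsto f(u)\phi_\sigma(y-u)$, and integrate over $y$. By the Leibniz rule, the error is at most
$$8AW\Big(\frac\Delta{2\pi}\Big)^d\Big(\frac1\ell+\frac{\sqrt d}\sigma\Big)^d\le8AW\,d^{-d/2}.$$
This uses only $d$ derivatives of $f$.

For (ii), let $g=\sum_{i<d}(-\sigma^2/2)^if^{(2i)}/i!$. Taylor's formula in the variance of the Gaussian gives
$$\|f-g*\phi_\sigma\|_1\le(\sigma^2/2)^d\,\|f^{(2d)}\|_1/d!\le AWe^{-\Omega(d)}.$$
We also have $|g^{(i)}|\le2A\ell^{-i}$ for $i\le d$. So the proof of (i) applies to $g$, and we take $b=\Delta g$. ∎

**Lemma 9 (Perturbing power sums).** *Let $n_m$ be the power sums of the zeros of $T_r$. Let $\delta_1,\dots,\delta_r$ be real numbers with $|\delta_m|\le(2r^2)^{-m}$. Then there are $r$ points in $[-1,1]$ whose $m$-th power sum is $n_m-\delta_m$ for every $m\in[r]$.*

*Proof.* Write $\exp\big(\sum_{m\le r}\delta_m/(mz^m)\big)=\sum_{i\ge0}a_iz^{-i}$. Comparison with the series of $(1-1/(2r^2z))^{-1}$ shows that $|a_i|\le(2r^2)^{-i}$.

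Let $Q$ be the polynomial part of $T_r(z)\sum_ia_iz^{-i}$. It agrees with this product up to a relative error $O(z^{-r-1})$. Expanding the logarithms at infinity shows that the complex zeros of $Q$ have the required power sums. It remains to locate these zeros.

For $z\in[-1,1]$, Taylor's theorem shows that the polynomial part of $T_r(z)/z^i$ equals $T_r^{(i)}(z')/i!$ for some $z'\in[-1,1]$. By Markov's inequality for polynomials, this is at most $r^{2i}/i!$ in absolute value. Hence $|Q-T_r|\le e^{1/2}-1<1$ on $[-1,1]$. So $Q$ alternates in sign at the $r+1$ extrema of $T_r$, and all $r$ of its zeros lie in $[-1,1]$. ∎
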